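# Repeated AI Measurements as Weak Shadow Variables: Convex Position Replaces Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ratings are missing not at random, the answer of a large language model (LLM) to a prompt about each customer's transcript can serve as a weak shadow variable, and linear programs then bound the mean rating. We ask what is gained by submitting the same prompt again. Repeated answers need not be jointly valid, and each yields the same linear program. Nevertheless, they can tighten the bounds under the original exclusion restriction. We characterize the sharp region for every number of calls and show that the classical rank condition gives way to convex position, which three answer options can satisfy on any rating scale. With $M$ rating levels, convex position and $2\lceil M/2\rceil$ calls bound the width by a constant times the variance of the model's systematic error, whatever its sampling noise. Convex position is necessary for identifying a rating distribution with full support, and the number of calls is exactly optimal in the worst case for every $M\ge5$. We also give the rate at which the bounds improve with further calls, and a finite-sample confidence interval for the limiting region that uses logarithmically many calls per customer on average.

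**Keywords:** partial identification; missing not at random; shadow variables; large language models; moment problems

## 1. Introduction

Customers who leave a rating differ from those who do not, often because of the rating itself. A platform usually keeps a transcript for both groups, and an LLM can turn each transcript into a discrete answer. Chen, Simchi-Levi and Xiong (2026), henceforth CSX, call this answer a *weak shadow variable* if it is independent of the response decision given the true rating. They show that two linear programs (LPs) give sharp bounds on the mean. Point identification follows under the classical completeness condition, which requires at least as many answer options as rating levels.

An AI measurement has a feature that a classical shadow variable lacks: the analyst can draw it again. Answers vary with token sampling, with the reasoning trace, and with any prompt or persona drawn at random. Does a second call have identifying power?

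Two observations suggest that it does not. The pair of answers cannot be used as a richer shadow variable, because exclusion for one call does not imply exclusion for two. Using the answers separately and intersecting their feasible regions reproduces the original LP.

There is, however, a restriction that the LP does not use. The model's sampling noise is unrelated to the customer, so differences in ratings can explain only the part of the variation in answers that persists across calls. A hypothesis that nonrespondents are split between the best and worst ratings therefore requires some agreement between two answers on the same transcript. The data can refute it. This paper determines the full identifying content of that restriction.

### 1.1. Main Contributions

First, we characterize the sharp region for any number of calls, and for an analyst who observes the transcripts and exact answer probabilities (Theorem 1). For a yes/no prompt, a second call adds exactly one linear inequality to the LP. We also obtain the sharp region for several individually valid prompts, which can be strictly smaller than the intersection proposed by CSX.

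Second, our main result identifies the condition that replaces completeness (Theorem 2). The answer distributions of the $M$ rating levels need only be the vertices of a convex polytope. In the absence of systematic error, $2\lceil M/2\rceil$ calls then identify the whole rating distribution, and the width grows at most linearly in the variance of that error. For every $M\ge5$, one call fewer can fail to identify even the mean. On a five-star scale, the exact worst-case requirement is six calls.

Third, we quantify the return to further calls. Whenever the limiting dual problem has a solution, the bounds approach their limit at rate $1/K$ in the number $K$ of calls, and this rate is optimal (Theorem 3). An unequal allocation of about $n\log n$ calls among $n$ customers gives a confidence interval within $O(n^{-1/2}\log^{3/2}n)$ of the limiting region (Theorem 4).

Finally, we solve the simulation design of CSX exactly, treating its measurement noise as sampling noise. A second call removes 67% of their interval, and ten calls remove 97%.

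### 1.2. Related Work

Identification with shadow variables under completeness is developed by d'Haultfœuille (2010) and Miao and Tchetgen Tchetgen (2016). Li et al. (2023) characterize identification of a single mean, CSX derive bounds without completeness, and Bücker (2026) studies vanishing relevance. These papers take the shadow variable as given and do not resample it.

The closest work on replication is Chen, Rambachan and Tamer (2026). They bound the prevalence of a binary latent label from calibrated, arbitrarily dependent LLM reports. They show that the law of a score carries information beyond its mean, and observe that the joint law of several reports can improve on intersected bounds. We build on that insight. With two classes, however, convex position and completeness coincide, so Theorem 2 has no counterpart in their setting. We also use independence of calls given the transcript, and Theorem 3(c) measures the cost of discarding it.

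Liu (2026) uses two calls and a moment problem to bound the accuracy of majority voting. Persson et al. (2026) use repeated draws to reduce noise in LLM surrogates. Neither concerns exclusion from a response mechanism.

Our tools have several sources. Splitting a distribution into parts with prescribed means is the convex order of Strassen (1965), which also underlies the data-combination results of Cross and Manski (2002) and d'Haultfœuille et al. (2021). Our dual is analogous to that of Dworczak and Martini (2019). Nonnegative polynomials are standard certificates for atomic measures (de Castro and Gamboa 2012), and separating points by products of linear factors is classical (Harris 1992, Lecture 1). The $1/K$ rate parallels Tian et al. (2017), and Section 4 uses multilevel Monte Carlo (Giles 2015).

Section 2 sets up the problem. Section 3 treats identification, Section 4 treats inference, and Section 5 gives the numerical example. Section 6 concludes, and the appendix contains the proofs.

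## 2. Problem Setup

A customer has a rating $Y\in[M]=\{1,\dots,M\}$, with $M\ge3$, which is observed when $R=1$. The target is $\theta=\mathbb E[Y]$. We suppress covariates, since the identification results apply within each stratum.

The model reads a transcript $W$ and returns one of $k$ answers. Let $S=S(W)$ be its vector of answer probabilities, which lies in the simplex $\Delta\subset\mathbb R^k$. We call $S$ the *score*.

Each call uses fresh randomness. That is, **given $(W,Y,R)$, the answers $F_1,F_2,\dots$ are i.i.d. with law $S$.** This condition describes the querying protocol and places no restriction on customers. It does not make the answers independent given $Y$, because the model may misread a transcript in the same way every time.

**Assumption 1 (Exclusion for one call).** $F_1\perp R\mid Y$, and $\mathbb P(Y=y,R=1)>0$ for every $y$.

The respondents identify $\mu=\mathbb E[RY]$ and the *answer profiles*
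$$P_y=\mathbb E[S\mid Y=y,R=1],$$
whose entries $P_{fy}$ are the probabilities of each answer $f$ at rating $y$. For the nonrespondents, define
$$\nu_y(\cdot)=\mathbb P(S\in\cdot\,,\,Y=y,\,R=0),\qquad \gamma^0_y=\nu_y(\Delta),\qquad \nu=\sum_y\nu_y .$$
Then $\theta=\mu+\sum_y y\gamma_y^0$, and exclusion says exactly that
$$\int s\,d\nu_y(s)=\gamma^0_yP_y\qquad\text{for all }y. \tag{1}$$

Only the mean of the score is restricted. For example, respondents could have $S=P_Y$ while each nonrespondent's transcript determines the answer. Equation (1) can hold in that case although $(F_1,F_2)$ is not a valid shadow variable.

### 2.1. Sharp Bounds with One Call

One call reveals $\beta=\int s\,d\nu$. The feasible vectors of missing mass form the set
$$\Gamma_1=\Big\{\gamma\ge0:\ \sum_y\gamma_yP_y=\beta\Big\}. \tag{2}$$
Optimizing $\mu+\sum_y y\gamma_y$ over $\Gamma_1$ is the LP of CSX, after the substitution $\gamma_y=\mathbb P(Y=y,R=1)\,w(y)$. Completeness means that $P_1,\dots,P_M$ are affinely independent.

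## 3. Partial Identification with Repeated Calls

### 3.1. Identification Interval

The probability of nonresponse together with the answers $f_1,\dots,f_K$ is $\int s_{f_1}\cdots s_{f_K}\,d\nu$. Thus $K$ calls reveal exactly the moments of $\nu$ up to degree $K$.

A *$K$-split* is a collection of finite nonnegative measures $\tilde\nu_1,\dots,\tilde\nu_M$ on $\Delta$ such that
$$\int(s-P_y)\,d\tilde\nu_y=0\quad\text{for all }y,\qquad \sum_y\int\pi\,d\tilde\nu_y=\int\pi\,d\nu \tag{3}$$
for every polynomial $\pi$ of degree at most $K$. For $K=\infty$, the second condition reads $\sum_y\tilde\nu_y=\nu$.

Let $\Gamma_K$ be the set of mass vectors $(\tilde\nu_y(\Delta))_y$ of $K$-splits, which agrees with (2) when $K=1$. Put
$$\Theta_K=\Big\{\mu+\sum_y y\gamma_y:\gamma\in\Gamma_K\Big\}.$$
For a $k\times M$ matrix $H$ with columns $h_y$, write
$$\|H\|=\max_{f,y}|h_{fy}|,\qquad \phi_H(s)=\max_y h_y^\top s,\qquad J(H)=\int\phi_H\,d\nu .$$
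We call $H$ *admissible* if $h_y^\top P_y=y$ for all $y$.

**Theorem 1.** *Under Assumption 1, the sets $\Theta_K=[L_K,U_K]$ are compact intervals that decrease in $K$. Moreover:*

*(a) For finite $K$, $\Theta_K$ is the sharp region for $\theta$ given the law of $(R,RY,F_1,\dots,F_K)$.*

*(b) $\Theta_\infty$ is the sharp region given the law of $(R,RY,W,S)$.*

*(c) $U_\infty=\mu+\inf\{J(H):H\text{ admissible}\}$.*

Here and below, results for the lower endpoint follow by replacing $y$ with $-y$. Part (b) shows that, under Assumption 1 alone, the transcripts have no identifying power beyond their scores.

The first step beyond the LP has a closed form. For a yes/no prompt, let $p_y$ be the probability of "yes" at rating $y$. Suppose that $b=\mathbb P(R=0)>0$ and $\bar p=\mathbb P(F_1=\text{yes}\mid R=0)\in(0,1)$. Let $\kappa$ be the correlation between two answers among nonrespondents.

**Proposition 1.** *For a yes/no prompt,*
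$$\Gamma_2=\Big\{\gamma\in\Gamma_1:\ \sum_y\gamma_y(p_y-\bar p)^2\le\kappa\, b\,\bar p(1-\bar p)\Big\}. \tag{4}$$
*If $y=G(p_y)$ for all $y$, where $|G''|\le c$ on $[0,1]$, then $U_2-L_2\le c\,\kappa\,b\,\bar p(1-\bar p)$.*

At $\kappa=1$, the new inequality is redundant. A second call therefore multiplies this width guarantee by the model's test–retest correlation.

**Remark 1 (Multiple shadow variables).** Suppose that $F^{(1)},\dots,F^{(D)}$ each satisfy Assumption 1, with arbitrary dependence. Regard their vector as the transcript, and let a call return $(d,F^{(d)})$ for a uniformly drawn $d$. Exclusion for this call is equivalent to exclusion for every $F^{(d)}$. The interval $\Theta_1$ is then the intersection bound of CSX, while Theorem 1(b) shows that the sharp region is $\Theta_\infty$. It is computed by a finite LP because $S$ has finite support. Section 5 shows that the inclusion can be strict.

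**Remark 2 (Sensitivity analysis).** The sensitivity model of CSX with radius $\rho$ replaces the first condition in (3) by
$$e^{-\rho}\tilde\nu_y(\Delta)P_y\le\int s\,d\tilde\nu_y\le e^{\rho}\tilde\nu_y(\Delta)P_y .$$
Parts (a) and (b) of Theorem 1 hold for this model with the same proof.

### 3.2. Point Identification without Completeness

The error of a call has two parts. Sampling noise separates the answer from $S$, and *systematic error* separates $S$ from $P_Y$. We measure the latter by
$$\sigma^2=\mathbb E\big[(1-R)\|S-P_Y\|_2^2\big].$$
The profiles are in *convex position* if none is a convex combination of the others. Any number of distinct points on a circle have this property, so three answer options allow it for every $M$.

**Theorem 2.** *Let Assumption 1 hold, and put $K^*=2\lceil M/2\rceil$.*

*(a) If the profiles are in convex position, there are constants $C,r>0$, depending only on the profiles, such that*
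$$\|\gamma-\gamma^0\|_1\le C\sigma^2\qquad\text{for all }\gamma\in\Gamma_{K^*},$$
$$\|\gamma-\gamma^0\|_1\le C\,\mathbb P(R=0,\ \|S-P_Y\|_2>r)\qquad\text{for all }\gamma\in\Gamma_\infty .$$

*(b) If the profiles are not in convex position and every $\gamma^0_y$ is positive, then $\Gamma_\infty\neq\{\gamma^0\}$, even when $\sigma=0$.*

*(c) For every $M\ge5$, there are profiles in convex position with $k=3$, and a population with $\sigma=0$, for which $U_{K^*-1}>\theta$.*

The analyst does not assume that $\sigma$ is small. The region is valid under Assumption 1 alone, and it becomes narrow when the systematic error happens to be small. With exact scores, point identification survives all systematic errors of size at most $r$.

It is not enough that the score reveal the rating. A yes/no prompt with distinct $p_y$ and $\sigma=0$ reveals it, yet part (b) applies. The analyst cannot exclude that a middle rating sometimes produces a high score and sometimes a low one. Convex position removes this ambiguity.

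The order $\sigma^2$ in part (a) cannot be improved. Suppose that, with probability $\eta$, the transcript determines the answer, so that
$$\nu_y=\gamma_y^0\Big\{(1-\eta)\delta_{P_y}+\eta\sum_fP_{fy}\delta_{e_f}\Big\},$$
where $e_f$ is a vertex of $\Delta$. Then $\sigma^2\le\eta$. Relabeling the mass at the vertices shows that $\Gamma_\infty\supseteq(1-\eta)\gamma^0+\eta\Gamma_1$. In particular, repeating a deterministic prompt gains nothing.

More generally, the gain is limited when systematic error makes the ratings hard to distinguish.

**Proposition 2.** *Suppose that every $\gamma_y^0$ is positive and that the laws $Q_y=\nu_y/\gamma^0_y$ satisfy $Q_y\le\Lambda Q_{y'}$ for all $y,y'$ and some finite $\Lambda$. Then*
$$U_\infty-L_\infty\ \ge\ \frac{U_1-L_1}{\max\{1,\Lambda-1\}},$$
*and the infimum in Theorem 1(c) is attained.*

### 3.3. The Return to Additional Calls

We now allow arbitrary profiles and systematic errors. For comparison, let $U_K^{\rm dep}$ be the sharp upper bound of Remark 1 when the $K$ answers are treated as individually valid but arbitrarily dependent.

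**Theorem 3.** *Let Assumption 1 hold.*

*(a) There is a constant $C_k$, depending only on $k$, such that every admissible $H$ satisfies*
$$U_K\le\mu+J(H)+C_k\|H\|/K .$$
*Hence $U_K\downarrow U_\infty$, and the gap is $O(1/K)$ if the infimum in Theorem 1(c) is attained.*

*(b) There are fixed profiles with $k=2$ and $M=4$, and a constant $c>0$, such that for every $K$ some population has an optimal $H$ with $\|H\|=6$ and satisfies $U_K-U_\infty\ge c/K$.*

*(c) For the same profiles, there is a population with $U_4=U_\infty$ but $U_K^{\rm dep}-U_\infty\ge c/\sqrt K$ for all large $K$.*

Thus independence of calls has identifying power of its own. In part (c), four calls attain a bound that the analysis under arbitrary dependence never reaches.

### 3.4. Practical Guidance

For identification, only nonrespondents need repeated calls, since respondents enter (3) through $P_y$ alone. Calls should be made in separate sessions and without cached answers. Drawing each call from a pool of individually valid prompts also satisfies the protocol, and it turns disagreement between prompts into sampling noise. For a yes/no prompt, a pilot estimate of $\kappa$ indicates whether (4) cuts off the current LP solution.

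## 4. Estimation and Inference in Finite Samples

Consider $n$ i.i.d. customers. Any uniformly valid interval based on ratings and $K$ answers per customer must cover every point of $\Theta_K$ with its nominal probability. By Theorem 3(b), spreading $n\log n$ calls evenly can therefore leave an excess of order $1/\log n$ over $\Theta_\infty$. An unequal allocation of the same budget does much better.

Give each respondent one call, and give customer $i$ a total of $\lfloor n/i\rfloor$ calls if $R_i=0$. This uses at most $n(1+\log n)$ calls. Put $T=\lfloor\log_2n\rfloor$ and $n_t=\lfloor n/2^t\rfloor$. Let $\bar S_{i,t}$ be the frequency vector of the first $2^t$ answers for customer $i$, and estimate $J(H)$ by
$$\hat J(H)=\frac1n\sum_{i\le n}(1-R_i)\phi_H(\bar S_{i,0})+\sum_{t=1}^T\frac1{n_t}\sum_{i\le n_t}(1-R_i)\big\{\phi_H(\bar S_{i,t})-\phi_H(\bar S_{i,t-1})\big\}.$$

Let $\hat\mu$ be the sample mean of $RY$. Let $\hat P_y$ be the answer frequencies among the $N_y$ respondents with rating $y$, chosen arbitrarily in $\Delta$ if $N_y=0$. Let $\mathcal H$ be the set of matrices with $\|H\|\le1$ whose entries are multiples of $1/n$. For $\alpha\in(0,1)$, set
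$$\epsilon_n=4(T+1)\sqrt{\frac{M\log(6|\mathcal H|/\alpha)}n},\qquad d_0=M\sqrt{\frac{\log(6/\alpha)}{2n}},\qquad d_y=1\wedge\sqrt{\frac{\log(6kM/\alpha)}{2N_y}}.$$

The decision variable is a nonnegative $k\times M$ matrix $Z$, which represents the probabilities $\mathbb P(F_1=f,Y=y,R=0)$. Denote its columns by $z_y$, their sums by $\gamma_y$, and $\sum_yh_y^\top z_y$ by $\langle H,Z\rangle$. Impose the linear constraints
$$\sum_y\gamma_y\le1,\qquad \|z_y-\gamma_y\hat P_y\|_\infty\le d_y\gamma_y\ \ (y\in[M]),\qquad \langle H,Z\rangle\le\hat J(H)+\epsilon_n\ \ (H\in\mathcal H). \tag{5}$$
Optimizing over (5), define
$$\hat L=\hat\mu-d_0+\min\sum_yy\gamma_y,\qquad \hat U=\hat\mu+d_0+\max\sum_yy\gamma_y .$$
If (5) is infeasible, report $[1,M]$.

**Theorem 4.** *Under Assumption 1, the following holds for every $n$ with probability at least $1-\alpha$. The interval $[\hat L,\hat U]$ contains $\Theta_\infty$, and every admissible $H$ satisfies*
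$$\hat U\le\mu+J(H)+2d_0+\|H\|\Big(2\epsilon_n+\sqrt{2k/n}+2/n+2k\max_{y\in[M]}d_y\Big).$$
*The corresponding bound holds for $\hat L$.*

For a fixed population, the excess over $\Theta_\infty$ therefore vanishes. It is of order $n^{-1/2}\log^{3/2}n$ whenever the dual optima are attained, as they are under Proposition 2 or when $S$ has finite support. The procedure needs no bound on $\|H\|$.

Theorem 4 is a rate result, and its constants are conservative. The LP has more than $(2n+1)^{kM}$ constraints, although using any subset of $\mathcal H$ preserves coverage.

## 5. Numerical Example

The simulation design of CSX has six rating levels, a yes/no measurement, and $\theta=3.9$. It implies the following values.

| $y$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_y$ | 0.05 | 0.20 | 0.35 | 0.50 | 0.65 | 0.70 |
| $\gamma^0_y$ | 0.005 | 0.04 | 0.15 | 0.24 | 0.1125 | 0.01 |

Their measurement is drawn from the rating alone. We redraw it in the same way, which is the favorable case $\sigma=0$. The resulting sharp regions are as follows.

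| Calls | Sharp region | Width | Reduction |
|---|---|---|---|
| 1 | [3.893, 4.132] | 0.239 | – |
| 2 | [3.893, 3.972] | 0.078 | 67% |
| 10 or more | [3.893, 3.900] | 0.007 | 97% |

To verify the table, note that $y=1+(p_y-0.05)/0.15+\frac23\mathbf 1\{y=6\}$. On $\Gamma_1$, the objective is therefore $3.9+\frac23(\gamma_6-0.01)$.

*Lower endpoint.* Pool rating 6 with mass $0.01/3$ from rating 4. The pool has mean score $0.65$ and can be labeled 5. Hence $\gamma_6=0$ is feasible for every $K$.

*One call.* The unique maximizer has $\gamma_1\approx0.1990$, $\gamma_6\approx0.3585$, and no other mass.

*Two calls.* The function $q(p)=(p-0.35)(p-0.5)$ is nonnegative at every $p_y$. By (4),
$$0.07\,\gamma_6\le\sum_y\gamma_yq(p_y)\le\sum_y\gamma_y^0q(p_y)=0.0082375 .$$
Equality is attained on ratings 3, 4 and 6, with masses approximately $0.2761$, $0.1638$ and $0.1177$.

*Ten calls.* Let $\pi(s)$ be the multiple of $\prod_{y\le5}(s-p_y)^2$ that equals 1 at $0.7$. It is convex on $[0.65,1]$, and its tangent at $0.7$ is nonpositive on $[0,0.65]$. Hence $\pi$ lies above both zero and this tangent, and (3) gives $\gamma_6\le\int\pi\,d\nu=0.01$.

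If systematic error is added while the first table is held fixed, (4) excludes the one-call maximizer exactly when
$$\kappa<\frac{(\bar p-0.05)(0.7-\bar p)}{\bar p(1-\bar p)}\approx0.39 .$$

The example with $\sigma=0$ also shows that the intersection in Remark 1 is not sharp. Two individually valid answers must both be "no" with probability at least $0.9$ at rating 1. The one-call maximizer thus requires $\mathbb P(R=0,\text{ both no})\ge0.179$, whereas this probability is approximately $0.168$.

## 6. Conclusion

The ability to redraw an AI measurement has identifying power that a single answer lacks. Under the one-call exclusion restriction, convex position takes the role of completeness, and the remaining width is controlled by systematic error. The gain can be complete or zero, depending on how the model's error divides between sampling noise and systematic error. We have not measured that division for deployed models, and doing so is the natural empirical next step.

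## Appendix A. Proofs for Identification Results

We use one inequality repeatedly. Let $\ell_1,\dots,\ell_M$ be affine functions, and let $\pi\ge\max_y\ell_y$ on $\Delta$. If $\pi$ is a polynomial of degree at most $K$, then every $K$-split with mass vector $\gamma$ satisfies
$$\sum_y\gamma_y\ell_y(P_y)=\sum_y\int\ell_y\,d\tilde\nu_y\le\int\pi\,d\nu . \tag{6}$$
For $K=\infty$, this holds for any continuous $\pi\ge\max_y\ell_y$.

### A.1. Proof of Theorem 1

The $K$-splits form a weakly compact convex set. It contains $(\nu_y)_y$ and decreases in $K$. This proves the first assertion and shows that every compatible population has its mean in $\Theta_K$.

For (a), take a $K$-split. Leave the respondents unchanged. Give the nonrespondents the joint measure of $(Y,S)$ specified by the split, with the score itself serving as the transcript. Exclusion holds by (1), and the matching moments reproduce the law of the $K$ answers.

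For (b), take an $\infty$-split and retain the entire law of $(R,RY,W,S)$. Assign a nonrespondent the rating $y$ with probability $(d\tilde\nu_y/d\nu)(S)$, independently of the calls given $W$. The new population has component measures $\tilde\nu_y$, so it satisfies (1).

For (c), let $\mathcal Z$ be the set of matrices with columns $z_y=\int s\,d\tilde\nu_y$, over all nonnegative measures with $\sum_y\tilde\nu_y=\nu$. This set is compact and convex. Assigning each $s$ to an index that maximizes $h_y^\top s$ shows that $\max_{Z\in\mathcal Z}\langle H,Z\rangle=J(H)$.

For fixed $Z$, the infimum of $\langle H,Z\rangle$ over admissible $H$ equals $\sum_yy\gamma_y$ if every column has the form $z_y=\gamma_yP_y$. Otherwise it is $-\infty$. The minimax theorem, which applies because $\mathcal Z$ is compact, gives
$$U_\infty-\mu=\max_Z\inf_H\langle H,Z\rangle=\inf_HJ(H).\qquad\blacksquare$$

### A.2. Proof of Proposition 1

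Identify $s$ with the probability of "yes". Independence of the calls gives $\int(s-\bar p)^2d\nu=\kappa b\bar p(1-\bar p)$. The inequality in (4) is therefore necessary, by Jensen's inequality.

Conversely, let $\gamma$ satisfy (4). For $t\in[0,1]$, put
$$\tilde\nu_y=\gamma_y\{(1-t)\delta_{p_y}+t\,\mathrm{Bernoulli}(p_y)\}.$$
These measures have the required means, and their sum matches the mass and first moment of $\nu$. Its second moment about $\bar p$ moves continuously from $\sum_y\gamma_y(p_y-\bar p)^2$ to $b\bar p(1-\bar p)$. Since $\kappa\le1$, some $t$ gives a 2-split.

Finally, $\sum_y\gamma_y(p_y-\bar p)=0$, so Taylor's theorem yields
$$\Big|\sum_yy\gamma_y-bG(\bar p)\Big|\le\frac c2\sum_y\gamma_y(p_y-\bar p)^2 .$$
Together with (4), this gives the width bound. $\blacksquare$

### A.3. Proof of Theorem 2(a)

Convex position implies that the profiles are distinct and that no three are collinear. Write $d(s)=\min_y\|s-P_y\|_2$. All constants below depend only on the profiles.

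*Step 1: a polynomial comparable to $d^2$.* A *pairing* is a partition of $[M]$ into pairs and at most one singleton. Define
$$\psi(s)=\sum_{\text{pairings}}\ \prod_{\text{blocks }I}\operatorname{dist}\big(s,\operatorname{aff}\{P_y:y\in I\}\big)^2 .$$
Each factor is a quadratic polynomial, so $\deg\psi\le K^*$. For each $y$, every product has a factor that is at most $\|s-P_y\|_2^2$. Hence $\psi\le C_1d^2$ on $\Delta$.

We next show that $\psi(s)>0$ when $s$ is not a profile. Call a pair *bad* if its line passes through $s$. Bad pairs are disjoint, since two that shared an index would give three collinear profiles. List the indices so that the members of each bad pair are adjacent. For $i\le\lfloor M/2\rfloor$, pair position $i$ with position $i+\lceil M/2\rceil$. Because $\lceil M/2\rceil\ge2$, this pairing has no bad pair, and its product is positive.

Near $P_y$, use two pairings in which $y$ has different partners. The factors from blocks not containing $y$ are positive at $P_y$. The two remaining factors are squared distances to distinct lines through $P_y$, and their sum is at least a constant times $\|s-P_y\|_2^2$. By compactness of $\Delta$,
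$$c_1d^2\le\psi\le C_1d^2\quad\text{on }\Delta,\qquad c_1>0. \tag{7}$$

*Step 2: supporting affine functions.* Fix $g\in\{-1,1\}^M$. By convex position, there are affine functions $a_y$ with $a_y(P_y)=0$ and $a_y(P_{y'})\le-1$ for $y'\ne y$. Put $\ell_y=g_y+3a_y$ and $\phi=\max_y\ell_y$. For $y'\ne y$,
$$\ell_{y'}(P_y)\le-2<g_y=\ell_y(P_y).$$
Thus, for some $r>0$, we have $\phi=\ell_y$ within distance $r$ of $P_y$, for every $y$.

*Step 3: interpolation.* Fix $y$ and arrange the other $M-1$ profiles in a cycle. For each of its $M-1$ edges, choose an affine function that vanishes at both ends and equals 1 at $P_y$. Their product $\chi_y$ has degree at most $M-1$ and equals 1 at $P_y$. Its value and gradient vanish at every other profile.

Let $\lambda_y$ be the first-order Taylor polynomial of $\ell_y/\chi_y$ at $P_y$, and put $\pi_0=\sum_y\lambda_y\chi_y$. Then $\deg\pi_0\le M\le K^*$, and $\pi_0$ has the same value and gradient as $\ell_y$ at $P_y$. Therefore
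$$|\pi_0(s)-\ell_y(s)|\le C_2\|s-P_y\|_2^2\quad\text{on }\Delta,\text{ for every }y. \tag{8}$$

*Step 4: conclusion.* We have $\phi-\pi_0\le C_3d^2$ on $\Delta$. Where $d\le r$, this follows from Step 2 and (8), and elsewhere it follows from boundedness. By (7) and (8), the polynomial $\pi=\pi_0+(C_3/c_1)\psi$ satisfies
$$\phi(s)\le\pi(s)\le\ell_y(s)+C\|s-P_y\|_2^2\quad\text{on }\Delta,\text{ for every }y.$$
For $\gamma\in\Gamma_{K^*}$, equations (6) and (1) now give
$$\sum_yg_y\gamma_y\le\sum_y\int\pi\,d\nu_y\le\sum_yg_y\gamma_y^0+C\sigma^2 .$$
Maximizing over the finitely many $g$ proves the first bound. For the second, apply (6) with $\phi$ in place of $\pi$. The difference $\phi-\ell_y$ is bounded on $\Delta$ and vanishes within distance $r$ of $P_y$. $\blacksquare$

### A.4. Proof of Theorem 2(b)

Write $P_j=\sum_{y\ne j}\lambda_yP_y$ as a convex combination, and let $Q_y=\nu_y/\gamma_y^0$. For small $t>0$, move the measure $t\lambda_yQ_y$ from component $y$ to component $j$, for each $y\ne j$. The sum of the components and the mean of each component are unchanged. The result is an $\infty$-split with $\gamma_j=\gamma^0_j+t$. $\blacksquare$

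### A.5. Proof of Theorem 2(c)

We place the profiles on one branch of a nearly degenerate hyperbola. With too few moments, the data cannot exclude mass on the other branch.

Let $m=\lceil M/2\rceil\ge3$, $m'=M-m$, and $K=2m-1$. Note that $m'\ge m-1\ge2$. Take $k=3$ and $B=2^{m+1}$, and choose affine coordinates $x=(u,v)$ in which $\Delta$ contains $[-B,B]^2$. For $0\le\varepsilon<1$, define
$$\mathcal C_\varepsilon=\{(u,v)\in[-B,B]^2:uv=\varepsilon\},$$
$$P_y^\varepsilon=(2^y,\varepsilon2^{-y})\quad(1\le y\le m),\qquad P^\varepsilon_{m+j}=(\varepsilon2^{-j},2^j)\quad(1\le j\le m').$$
For $\varepsilon>0$, these are distinct points on a strictly convex curve, so they are in convex position. Fix positive masses $\gamma_y^0$ with sum less than 1, and let $\nu_y=\gamma_y^0\delta_{P_y^\varepsilon}$. Then $\sigma=0$.

*Step 1: a conic formulation.* Define a vector $\Psi_\varepsilon(y,x)\in\mathbb R^{2K+1+2M}$ as follows. Its first coordinates are the monomials $1,u,\dots,u^K,v,\dots,v^K$. They are followed by $M$ blocks of length two, where block $y$ equals $x-P_y^\varepsilon$ and the others are zero.

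Let $\mathcal K_\varepsilon$ be the cone of finite nonnegative combinations of these vectors over $y\in[M]$ and $x\in\mathcal C_\varepsilon$. Put
$$\tau_\varepsilon=\sum_y\gamma^0_y\Psi_\varepsilon(y,P_y^\varepsilon).$$
On $\mathcal C_\varepsilon$, every monomial of degree at most $K$ is a constant multiple of a listed monomial. Hence each representation of $\tau_\varepsilon$ as such a combination defines a $K$-split, in which the coefficient of $\Psi_\varepsilon(y,x)$ is the mass of $\tilde\nu_y$ at $x$.

*Step 2: $\tau_0$ is interior to $\mathcal K_0$.* Otherwise, some nonzero linear functional is nonnegative on $\mathcal K_0$ and zero at $\tau_0$. Write its value at $\Psi_0(y,x)$ as $\pi(x)-\ell_y(x)$. Here $\pi$ is a combination of the listed monomials, and $\ell_y$ is affine with $\ell_y(P_y^0)=0$. Then $\pi\ge\ell_y$ on $\mathcal C_0$, which consists of the two axis segments. In particular, $\pi(P_y^0)\ge0$. Since $\sum_y\gamma_y^0\pi(P_y^0)=0$, all these values are zero.

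The function $\ell_2$ is nonpositive at $P_1^0$ and $P_3^0$, and it vanishes at the intermediate point $P_2^0$. It therefore vanishes on the $u$-axis. Thus $\pi(u,0)$ is nonnegative on $[-B,B]$ and has $m$ interior zeros, each of multiplicity at least two. Its degree is at most $2m-1$, so it is identically zero. In particular, $\pi(0,0)=0$.

Likewise, $\ell_{m+1}$ is nonpositive at the origin and at $P^0_{m+2}$, and it vanishes at the intermediate point $P^0_{m+1}$. It therefore vanishes on the $v$-axis. Thus $\pi(0,v)$ is nonnegative on $[-B,B]$ and has $m'+1\ge m$ interior zeros, counting the origin. It too is identically zero, and so $\pi=0$.

Finally, each $\ell_y$ is nonpositive on the convex hull of $\mathcal C_0$ and vanishes at its interior point $P_y^0$. Hence $\ell_y=0$. The functional is zero, which is a contradiction.

*Step 3: perturbation.* Choose a simplex with vertices in $\mathcal K_0$ that has $\tau_0$ in its interior. Every point of $\mathcal C_0$ is a limit of points of $\mathcal C_\varepsilon$ as $\varepsilon\downarrow0$, so every vertex is a limit of points of $\mathcal K_\varepsilon$. By convexity, a fixed neighborhood of $\tau_0$ lies in $\mathcal K_\varepsilon$ for all small $\varepsilon$.

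Fix a small $t>0$. In the sum defining $\tau_\varepsilon$, give label 2 to mass $2t$ at $P_1^\varepsilon$ and to mass $t$ at $P_3^\varepsilon$. Call the resulting vector $\tau'_\varepsilon$. This change raises the objective from $V=\sum_yy\gamma_y^0$ to $V+t$. Since $2P_1^0+P_3^0=3P_2^0$, we have $\tau'_\varepsilon\to\tau_0$.

Choose $\eta>0$ with $(1-\eta)(V+t)>V$, and define $\tau''_\varepsilon$ by
$$\tau_\varepsilon=(1-\eta)\tau'_\varepsilon+\eta\tau''_\varepsilon .$$
Then $\tau''_\varepsilon\to\tau_0$, so $\tau''_\varepsilon\in\mathcal K_\varepsilon$ for small $\varepsilon>0$. The display therefore gives a $K$-split with objective at least $(1-\eta)(V+t)>V$. Hence $U_K>\theta$. $\blacksquare$

### A.6. Proof of Proposition 2

Take $\gamma\in\Gamma_1$. Put $b=\nu(\Delta)$, $t=1/\max\{1,\Lambda-1\}$, and
$$\gamma^t=(1-t)\gamma^0+t\gamma,\qquad \zeta=\frac1b\sum_y(\gamma_y^0-\gamma_y)Q_y .$$
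The signed measure $\zeta$ has zero mass and zero first moment. Let $q$ be the pointwise minimum of the densities of the $Q_y$ with respect to $\nu$. Each of these densities lies between $q$ and $\Lambda q$, so $\zeta$ has density at least $-(\Lambda-1)q$.

It follows that the measures $\tilde\nu_y=\gamma^t_y(Q_y+t\zeta)$ are nonnegative. They have the required means, and their sum is $(\nu-tb\zeta)+tb\zeta=\nu$. Thus $\gamma^t\in\Gamma_\infty$, which proves the width bound.

For attainment, we may take each $h_y$ in the span of the support of $\nu$, which contains every profile. There is $c>0$ such that $\nu_y\ge c\nu$ for all $y$. For admissible $H$ and $j\ne1$,
$$J(H)-\sum_yy\gamma_y^0=\sum_y\int(\phi_H-h_y^\top s)\,d\nu_y\ge c\int|(h_j-h_1)^\top s|\,d\nu .$$
The differences $h_j-h_1$ are therefore bounded along a minimizing sequence.

Subtract from every column the component of $h_1$ orthogonal to the span of the profiles. This changes neither admissibility nor $J$, because $\beta$ lies in that span. Now $h_1$ lies in the span, and the numbers $h_1^\top P_y=y+(h_1-h_y)^\top P_y$ are bounded. The sequence is thus bounded, and any limit point is optimal. $\blacksquare$

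### A.7. Proof of Theorem 3

For (a), we use the multivariate Jackson theorem (Newman and Shapiro 1964): a 1-Lipschitz function on the unit ball of $\mathbb R^k$ is uniformly within $A_k/K$ of a polynomial of degree at most $K$, where $A_k$ depends only on $k$. The function $\phi_H$ is $\sqrt k\|H\|$-Lipschitz. Shifting its approximant upward gives a polynomial with
$$\phi_H\le\pi\le\phi_H+2A_k\sqrt k\,\|H\|/K\quad\text{on }\Delta .$$
Apply (6) with $\ell_y(s)=h_y^\top s$. Convergence then follows from Theorem 1(c).

For (b), take $(p_1,\dots,p_4)=(\frac14,\frac12,\frac34,\frac34)$ and $b=\frac12$, and fix the respondents. For a probability measure $\xi$ on $[0,1]$ that is symmetric about $\frac12$, let
$$\nu/b=\tfrac18(\delta_0+\delta_1)+\tfrac12\delta_{1/2}+\tfrac14\xi,$$
$$a=4\int(s-\tfrac12)_+\,d(\nu/b)=\tfrac14+\tfrac12\int|s-\tfrac12|\,d\xi .$$
Then $\frac14\le a\le\frac12$, and $\nu/b$ puts mass at most $\frac14$ above $\frac12$.

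Assign the top fraction $a$ of scores to rating 4, the bottom fraction $a$ to rating 1, and the rest to rating 2. The top group has mean $\frac12+(a/4)/a=\frac34$. By symmetry, the other groups have means $\frac14$ and $\frac12$. This defines a valid population with nonrespondent mean rating $2+a$.

The affine functions $4s,\,4s,\,4s,\,8s-2$ define an admissible $H$ with $\|H\|=6$ and $J(H)=b(2+a)$. Hence $H$ is optimal and $U_\infty=\mu+b(2+a)$.

Lemma 1 of Cai and Low (2011) states that, for every even $K'$, there are two symmetric probability measures on $[-1,1]$ with equal moments up to degree $K'$ whose integrals of $|x|$ differ by $2E_{K'}$. Here $E_{K'}$ is the error of best uniform approximation of $|x|$ by polynomials of degree $K'$. By Bernstein's theorem, recalled there, $K'E_{K'}$ has a positive limit.

Take the even $K'\in\{K,K+1\}$, rescale the two measures to $[0,1]$, and use them as $\xi$. The two populations have the same $U_K$, while their values of $U_\infty$ differ by $bE_{K'}/2$. The one with the smaller value proves (b).

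For (c), take $\xi=\delta_{1/2}$, so that $a=\frac14$. The nonnegative quartic $s(1-s)(s-\frac12)^2$ integrates to zero. Any measure with the same moments up to degree four is therefore supported on $\{0,\frac12,1\}$ and equals $\nu$. Thus $U_4=U_\infty$.

Under arbitrary dependence, ratings may be assigned using the realized answers. Let $\bar F$ be the fraction of "yes" answers, and put
$$u=\mathbb E\big[\bar F-\tfrac12\ \big|\ S=\tfrac12,\ \bar F>\tfrac12\big],\qquad x=\frac1{8(1-4u)} .$$
By the central limit theorem and uniform integrability, $u\sqrt K\to1/\sqrt{2\pi}$.

Give rating 4 to all nonrespondents with $S=1$. Also give it to a random subset of those with $S=\frac12$ and $\bar F>\frac12$, amounting to a fraction $x$ of all nonrespondents. This is possible for large $K$, since $x\to\frac18$ and the available fraction tends to $\frac38$. The choice of $x$ makes the mean of $\bar F$ in this group equal to $\frac34$.

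Assign rating 1 symmetrically and rating 2 to the rest. The assignment is invariant under permutations of the calls, so each answer satisfies exclusion. The nonrespondent mean is $2+\frac18+x\ge2+a+u/2$. Hence $U_K^{\rm dep}-U_\infty\ge bu/2$. $\blacksquare$

## Appendix B. Proof for Estimation and Inference

### B.1. Proof of Theorem 4

*Step 1: bias.* Fix $H$ with $\|H\|\le1$. Expectations telescope, so $\mathbb E\hat J(H)=\mathbb E[(1-R_1)\phi_H(\bar S_{1,T})]$. The function $\phi_H$ is convex and 1-Lipschitz in $\ell_1$. Given the transcript, the expected $\ell_1$ error of a frequency vector based on $2^T$ calls is at most $\sqrt{k/2^T}$. Since $2^T\ge n/2$,
$$J(H)\le\mathbb E\hat J(H)\le J(H)+\sqrt{2k/n}. \tag{9}$$

*Step 2: concentration.* Let $D$ be a summand of $\hat J(H)$ at level $t\ge1$. Put
$$X_y=(1-R_i)\,h_y^\top(\bar S_{i,t}-\bar S_{i,t-1}),$$
so that $|D|\le\max_y|X_y|$. Given $(W_i,R_i)$, the variable $X_y$ has mean zero and is a sum of $2^t$ independent terms in $[-2^{-t},2^{-t}]$. Hoeffding's lemma gives $\mathbb E\cosh(2\lambda X_y)\le\exp(2\lambda^2/2^t)$ for all real $\lambda$.

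Let $D'$ be an independent copy of $D$. By Jensen's inequality and convexity,
$$\mathbb Ee^{\lambda(D-\mathbb ED)}\le\mathbb E\cosh\{\lambda(D-D')\}\le\mathbb E\cosh(2\lambda D)\le1+M\big(e^{2\lambda^2/2^t}-1\big)\le e^{2M\lambda^2/2^t}.$$
The final bound also holds at level 0, where $|D|\le1$.

Since $2^tn_t\ge n/2$, each centered level average is sub-Gaussian with variance proxy $8M/n$. By Hölder's inequality, their sum has proxy $8M(T+1)^2/n$, whatever the dependence between levels. A union bound shows that, with probability at least $1-\alpha/3$,
$$|\hat J(H)-\mathbb E\hat J(H)|\le\epsilon_n\quad\text{for all }H\in\mathcal H. \tag{10}$$

Hoeffding's inequality gives $|\hat\mu-\mu|\le d_0$ with probability at least $1-\alpha/3$. Applied conditionally on $(R_i,R_iY_i)_{i\le n}$, it also gives $\|\hat P_y-P_y\|_\infty\le d_y$ for all $y$ with probability at least $1-\alpha/3$. We work on the intersection of these three events.

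*Step 3: coverage.* For $\gamma\in\Gamma_\infty$, put $z_y=\gamma_yP_y$. By (6), (9) and (10),
$$\langle H,Z\rangle\le J(H)\le\hat J(H)+\epsilon_n\quad\text{for all }H\in\mathcal H .$$
The other constraints in (5) also hold. Hence $\Theta_\infty\subseteq[\hat L,\hat U]$.

*Step 4: length.* Let $Z$ satisfy (5), and let $H$ be admissible. Round $H/\|H\|$ to an element of $\mathcal H$. This changes its inner product with $Z$, and its value of $J$, by at most $1/n$ each. By (5), (9), (10) and homogeneity,
$$\langle H,Z\rangle\le J(H)+\|H\|\big(2\epsilon_n+\sqrt{2k/n}+2/n\big).$$
Moreover, $\|z_y-\gamma_yP_y\|_1\le2kd_y\gamma_y$, so
$$\sum_yy\gamma_y=\sum_y\gamma_yh_y^\top P_y\le\langle H,Z\rangle+2k\|H\|\max_{y\in[M]}d_y .$$
Adding $\hat\mu+d_0\le\mu+2d_0$ proves the bound on $\hat U$. The same argument with $h_y^\top P_y=-y$ proves the bound on $\hat L$. $\blacksquare$
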